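# ONE EFFICIENT ZEROTH-ORDER ALGORITHM IS NEARLY MINIMAX FOR ALL CLASSES OF CONVEX LOSSES AT ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a single polynomial-time algorithm for online convex optimization that is nearly minimax optimal for every class of Lipschitz convex losses simultaneously. It evaluates each loss at two points and is told nothing about the class. With high probability, even against an adaptive adversary, its regret in dimension $d$ is $\tilde O(d^4V+d^6)$. Here $V$ is the minimax regret of a learner who is given in advance the set of losses that actually occur, and who sees each loss in full after playing. We know of no earlier algorithm with such a guarantee, even with full information and unlimited computation.

## 1 INTRODUCTION

In simulation optimization and bandit optimization, the objective is a black box that returns only function values. This deprives the user of derivatives. It also hides the structure of the problem, which determines the best attainable rate. Over $T$ rounds, regret of order $\sqrt T$ is optimal for general convex losses, but curvature of the losses, curvature of the domain, or mixability can reduce it to $\log T$. Intermediate rates also occur, and the fast rates are usually obtained by methods designed for the structure at hand.

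Chen (2020) proposed that a constant number of function evaluations should make zeroth-order methods as good as first-order ones, and built a model-free unbiased gradient estimator from four evaluations. Unbiasedness alone does not establish this. Fast rates often depend on the noise being small in particular directions, and a random-direction estimator spreads noise over all directions. Moreover, a model-free estimator does not tell the user which optimization method to run.

We therefore ask for the strongest form of the proposal. *Can one efficient algorithm, using a constant number of evaluations per round, match on every class of problems the best full-information algorithm designed for that class?*

For convex problems the answer is yes, up to factors polynomial in $d$ and $\log T$. Let $V_T(\mathcal F)$ be the full-information minimax regret of a class $\mathcal F$. For convex $G$-Lipschitz losses $f_1,\dots,f_T$ on a domain of diameter $D$, our algorithm has regret
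$$
R_T=\tilde O\big(d^4\,V_T(\{f_1,\dots,f_T\})+d^6GD\big) \tag{1}
$$
with high probability. Since $V_T$ is monotone in the class, (1) also holds with any class that contains the losses.

The paper makes two contributions.

- We prove (1) for an algorithm that receives no description of the class and no curvature parameter. A typical round costs one quadratic minimization over the domain and $O(d^2)$ further operations. The learner pays for both of its evaluations.
- We introduce a method of adapting to unknown structure. Small minimax regret controls loss fluctuations only between *fixed* points. Our algorithm therefore spends about half of its rounds at an *anchor*, which changes only $\tilde O(d^2)$ times. In the other rounds it recovers a constant fraction of the anchor's suboptimality. We choose the anchors so that this fraction cancels their regret.

Section 2 reviews related work. Section 3 defines the benchmark and the gradient estimator. Section 4 gives the algorithm and proves (1). The supporting results are proved in the appendix.

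## 2 LITERATURE REVIEW

Flaxman et al. (2005) used random-direction gradient estimates for bandit convex optimization. With two evaluations per round, Agarwal et al. (2010) obtained regret of order $\sqrt T$ for convex losses and $\log T$ for strongly convex losses. Duchi et al. (2015) and Shamir (2017) found the optimal dependence on $d$ in the convex case. Saad and Blanchard (2023) obtained constant regret against finitely many experts from two observations of an exp-concave loss. Ma and Huang (2025) study telescoping unbiased estimators of the kind used by Chen (2020).

Two features of (1) are unavoidable. One evaluation is not enough, because regret is then at least of order $\sqrt T$ even for strongly convex losses (Shamir 2013). Some power of $d$ is also needed, already for linear losses (Duchi et al. 2015). The dimension-free variance bound stated in Theorem 2 of Chen (2020) does not avoid this. For $u$ uniform on the unit sphere, $\mathbb E\|d\langle g,u\rangle u-g\|^2=(d-1)\|g\|^2$, so the constant in that bound must grow with $d$.

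The closest earlier work falls into two groups.

- **Universal algorithms.** MetaGrad (van Erven and Koolen 2016) uses gradients and adapts to convex, exp-concave and strongly convex losses. It also adapts to stochastic losses that satisfy a Bernstein condition (Koolen et al. 2016). With two-point feedback, Yu et al. (2026) adapt to linear, convex and strongly convex losses. These guarantees cover specified families. MetaGrad's bound involves the variance between the comparator and the *moving* iterates, to which a Bernstein condition does not directly apply when the losses are adversarial.
- **Theory for a known class.** Abernethy et al. (2009) express minimax regret through the curvature of the minimal expected loss, and Rakhlin et al. (2012) derive class-dependent algorithms from minimax analysis. Van Erven et al. (2015) relate mixability, Bernstein conditions and fast rates. Our Lemma 1 is in this tradition and uses a two-point testing argument in the style of Donoho and Liu (1991).

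Several of our tools are borrowed. Algorithm 1 combines the second-moment matrix of the online Newton step (Hazan et al. 2007), randomized matrix estimates as in bandit Newton methods (Lattimore and György 2023; Suggala et al. 2024), and rare updates counted by a determinant (Abbasi-Yadkori et al. 2011). Algorithm 2 is related to learning with a protected baseline (Even-Dar et al. 2008; Sani et al. 2014) and to the comparator-adaptive bounds of Cutkosky and Orabona (2018). The anchor rule uses the conic lifting of Abernethy et al. (2011) and resembles the second-order perceptron (Cesa-Bianchi et al. 2005).

## 3 FORMULATION

There are $T\ge2$ rounds. In round $t$ the adversary fixes a loss $f_t$, which may depend on everything that happened in earlier rounds. Using fresh randomness, the learner chooses $x_t^{(1)},x_t^{(2)}\in\mathcal K$, observes $f_t$ at both points, and pays the average. Its regret after $n$ rounds is
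$$
R_n=\sum_{t=1}^n\frac{f_t(x_t^{(1)})+f_t(x_t^{(2)})}2-\min_{z\in\mathcal K}\sum_{t=1}^nf_t(z).
$$

**Assumption 1** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, has diameter at most $D$, and contains the ball of radius $\rho>0$ about the origin. Every loss is convex and $G$-Lipschitz on $\mathcal K$. The learner knows $\mathcal K,\rho,D,G,T$ and a confidence level $\delta\in(0,1)$.

From now on we rescale so that $G=D=1$. We write $\|v\|_A^2=v^\top Av$ and $\mathcal K'=(1-1/T)\mathcal K$. For a sufficiently large absolute constant $c$, put
$$
L=\log\frac{100dT}{\delta},\quad \Lambda=cdL,\quad a=c^2d^6L^3,\quad Q=8d^2L,\quad r=\frac{\rho}{2T},\quad h=\frac r{4d^2T}.
$$
The symbols $C$ and $C_0$ denote absolute constants that may change from line to line. The constant $C_0$ never depends on $c$.

### 3.1 The Full-Information Benchmark

Let $\mathcal F$ be any class of losses satisfying Assumption 1. Consider a learner who knows $\mathcal F$, plays one point per round, and then sees the whole loss. Let $V_n(\mathcal F)$ be the minimax expected regret of such a learner over sequences in $\mathcal F^n$.

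We will compete with an even smaller quantity. For a finitely supported distribution $P$ on $\mathcal F$, let $f_P=\mathbb E_{f\sim P}f$ and $e_P(x)=f_P(x)-\min_{\mathcal K}f_P$. Define
$$
\varepsilon_n(\mathcal F)=\sup_{P_0,P_1}\ \inf_{\hat x}\ \max_{i\in\{0,1\}}\ \mathbb E_{P_i^{\otimes n}}\,e_{P_i}(\hat x).
$$
Here $\hat x\in\mathcal K$ is computed from $n$ independent, fully observed losses, with knowledge of both candidate distributions. Averaging the plays of an online learner gives such an $\hat x$, so convexity implies
$$
n\,\varepsilon_n(\mathcal F)\le V_n(\mathcal F). \tag{2}
$$

For a set $I$ of rounds, let $S_I=\sum_{t\in I}f_t$ and $e_I(x)=S_I(x)-\min_{\mathcal K}S_I$. For $\lambda\ge1$, call $I$ **$\lambda$-regular** if
$$
\sum_{t\in I}\big(f_t(x)-f_t(z)\big)^2\le\lambda\big(e_I(x)+e_I(z)+\lambda\big)\qquad\text{for all }x,z\in\mathcal K. \tag{3}
$$

**Lemma 1** If $|I|\le n$ and $f_t\in\mathcal F$ for all $t\in I$, then $I$ is $\lambda$-regular with $\lambda=18+1024\,n\,\varepsilon_n(\mathcal F)$.

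This statement is deterministic, and it is our only use of the benchmark. The number $\lambda$ appears in the analysis but never in the algorithm.

### 3.2 Adaptive Gradient Estimation

Our estimator learns the second moments of the gradients and shapes its random directions accordingly. In each round it receives a base point $y\in\mathcal K'$, determined by the past, and a fresh fair bit $\chi$ that says whether it may evaluate the loss. We write $J_+$ for the positive part of a symmetric matrix $J$.

---
**Algorithm 1** Adaptive two-point gradient estimator

Initialize $A=aI$ and $J=0$. In each round, given $y$ and $\chi$:

1. Draw $u$ uniformly from the unit sphere and $\zeta$ uniformly from the unit ball.
2. If $\chi=0$, set $U=0$. Otherwise evaluate the loss at $x^{(1)}=y+r\zeta$ and $x^{(2)}=x^{(1)}+hA^{-1/2}u$, and set $U=\big(f(x^{(2)})-f(x^{(1)})\big)/h$.
3. Output $\hat g=2dU\,A^{1/2}u$.
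4. Add $dU^2\big((d+2)uu^\top-I\big)$ to $J$.
5. If $\operatorname{tr}J\ge1$, replace $A$ by $A^{1/2}(I+J_+)A^{1/2}$ and reset $J=0$.
---

Both evaluation points are within $\rho/T\le1/T$ of $y$, so they lie in $\mathcal K$. Let $A_t$ be the matrix used in round $t$. Let $\mathbb E_t$ denote expectation given the past and $f_t$. With $X_t=y_t+r\zeta_t$, define
$$
g_t=\mathbb E_t\nabla f_t(X_t),\qquad H_t=\mathbb E_t\big[\nabla f_t(X_t)\nabla f_t(X_t)^\top\big],\qquad N_t(v)=\Big(a+\sum_{s\le t}v^\top H_sv\Big)^{1/2}.
$$
The gradient exists almost surely. Sums begin at the round in which this copy of the estimator was started.

**Theorem 1** Run Algorithm 1 for at most $T$ rounds. With probability at least $1-\delta/(4T)$, the following hold for all $t$ and all $\|v\|\le1$.

(a) $A_t\preceq A_{t+1}$, $\ \|v\|_{A_t}\le2N_t(v)$, and $\|\hat g_t\|\le5d\sqrt T$.

(b) $\sum_{s\le t}\|\hat g_s\|^2_{A_s^{-1}}\le Q$ and $\sum_{s\le t}\|g_s\|^2_{A_s^{-1}}\le Q$.

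(c) $\big|\sum_{s\le t}\langle\hat g_s-g_s,v\rangle\big|\le\Lambda N_t(v)$.

Thus the error in direction $v$ is governed by the size of the true gradients in that direction. To connect this with (3), define
$$
B_t(z)=\mathbb E_t\big[f_t(z)-f_t(X_t)-\langle\nabla f_t(X_t),z-X_t\rangle\big].
$$
For $z\in\mathcal K$ the integrand lies in $[0,2]$. Also $B_t(y_t)\le2r\le1/T$, and
$$
\langle g_t,z-x\rangle=f_t(z)-f_t(x)-B_t(z)+B_t(x). \tag{4}
$$
Put
$$
\kappa=21\Lambda L,\qquad \omega=\omega(\lambda)=\kappa^2\lambda+\kappa\sqrt a .
$$

**Lemma 2** Suppose a copy of Algorithm 1 has been run on a $\lambda$-regular interval $I$. Let $B=\sum_{t\in I}B_t$, and let $N$ be $N_t$ at the end of $I$. For all $x,z\in\mathcal K$ and $\gamma\in(0,1]$,
$$
\kappa N(z-x)\le\gamma\big(e_I(x)+e_I(z)+B(x)+B(z)\big)+3\omega/\gamma .
$$

## 4 APPLICATION TO BANDIT AND STOCHASTIC CONVEX OPTIMIZATION

We first show how to recover a constant fraction of the suboptimality of a fixed anchor. We then choose the anchors so that a constant fraction is enough.

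### 4.1 Improving on a Fixed Anchor

Algorithm 2 is a regularized leader method centered at the anchor. It doubles its step size whenever its past gains can cover the added risk.

---
**Algorithm 2** Improvement on an anchor $x\in\mathcal K'$

Start a copy of Algorithm 1, whose current matrix is denoted by $A$. Set $\eta=1$, $\hat G=0$ and $\hat\ell=0$. In each round, given a bit $\chi$:

1. Let $v$ minimize $\langle\hat G,v\rangle+\|v\|_A^2/(2\eta)$ over $\mathcal K'-x$.
2. Obtain $\hat g$ from Algorithm 1 with base point $y=x+v$ and bit $\chi$.
3. Add $\hat g$ to $\hat G$, and add $-\langle\hat g,v\rangle$ to $\hat\ell$.
4. If $\hat\ell\ge\eta\Lambda^2$, double $\eta$ and reset $\hat G=0$ and $\hat\ell=0$.
---

**Proposition 1** Run Algorithm 2 for at most $T$ rounds. With probability at least $1-\delta/(2T)$, for every initial segment $I$ of the run and every $\lambda$ such that $I$ is $\lambda$-regular,
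$$
\sum_{t\in I}\chi_t\big(f_t(x)-f_t(y_t)\big)\ge\frac{e_I(x)}{64}-C\omega(\lambda).
$$

### 4.2 The Universal Algorithm

Let $\mathcal C=\{s(z,1):s\ge0,\ z\in\mathcal K'\}\subset\mathbb R^{d+1}$. The algorithm divides time into blocks, each with its own anchor.

---
**Algorithm 3** Universal two-point method

Initialize $M=I_{d+1}$ and $w=0\in\mathbb R^{d+1}$. Repeat until round $T$:

1. Let $p$ minimize $\langle w,p\rangle+\frac12\|p\|_M^2$ over $\mathcal C$. Choose an anchor $x\in\mathcal K'$ such that $p$ is a nonnegative multiple of $(x,1)$.
2. Start a new copy of Algorithm 2 with anchor $x$. Also start a separate copy of Algorithm 1, called the *anchor estimator*. Set $q=0$.
3. In each round, draw a fair bit $\chi$ and call Algorithm 2 with this bit. Call the anchor estimator with base point $x$ and bit $1-\chi$. If its output is $\hat g$, add $(\hat g,-\langle\hat g,x\rangle)$ to $q$.
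4. End the block as soon as $\|q\|_{M^{-1}}\ge1/\Lambda$. Shorten the last increment of $q$ so that equality holds. Add $q$ to $w$, and add $\Lambda qq^\top$ to $M$.
---

Exactly two evaluations are made in each round. Let $q_b$ be the final value of $q$ in block $b$, or its current value if that block is unfinished.

**Lemma 3** Suppose every output of the anchor estimators has norm at most $5d\sqrt T$. Then there are at most $13dL\Lambda$ blocks. Moreover, at all times and for every $z\in\mathcal K'$, the numbers $\alpha_b=\langle q_b,(z,1)\rangle$ satisfy
$$
\sum_b\Big(\alpha_b+\frac{|\alpha_b|}{512}\Big)\ge-1 .
$$

The number $-\alpha_b$ estimates the linearized regret of the anchor against $z$ in block $b$. The anchors alone may have very large regret, but Lemma 3 limits its estimate to a small fraction of $\sum_b|\alpha_b|$. The gains from Proposition 1 pay for this fraction.

**Theorem 2** Under Assumption 1, with probability at least $1-\delta$, Algorithm 3 satisfies the following for all $n\le T$, where $\mathcal F_n=\{f_1,\dots,f_n\}$:
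$$
R_n\le CL^6\big(d^4\,n\,\varepsilon_n(\mathcal F_n)+d^6\big)\le CL^6\big(d^4\,V_n(\mathcal F_n)+d^6\big).
$$

*Proof.* Conditionally on the past at the start of each block, apply Proposition 1 to Algorithm 2 and Theorem 1 to the anchor estimator. There are at most $T$ blocks, so all the conclusions hold together with probability at least $1-\delta$. The rest of the argument is deterministic.

Stop the run after round $n$, and fix $z\in\mathcal K'$. By Lemma 1, every block is $\lambda$-regular with $\lambda=18+1024\,n\,\varepsilon_n(\mathcal F_n)$. Consider block $b$, with rounds $I$ and anchor $x$. Write
$$
\Delta=S_I(z)-S_I(x),\qquad e=e_I(x),\qquad Z=e_I(x)+e_I(z)=\Delta+2e .
$$
Note that $|\Delta|\le Z$. Let $\mathrm{Loss}_b$ be the learner's total payment in this block. Each evaluation is within $1/T$ of its base point, so Proposition 1 gives
$$
S_I(z)-\mathrm{Loss}_b\ge\Delta+\frac e{64}-C\omega. \tag{5}
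$$

Now let $g_t$, $B$ and $N$ refer to the anchor estimator. Its base point is always $x$, so $B(x)\le1$. The number $\alpha_b$ is a convex combination of the last two partial sums of $\langle\hat g_t,z-x\rangle$. The corresponding partial sums of $\langle g_t,z-x\rangle$ differ by at most $1$. Theorem 1(c), identity (4), and Lemma 2 with $\gamma=1/512$ therefore yield
$$
\big|\alpha_b-(\Delta-B(z))\big|\le\kappa N(z-x)+2\le\gamma\big(Z+B(z)\big)+C\omega .
$$
Since $|\Delta-B(z)|\le Z+B(z)$, we obtain
$$
\begin{aligned}
\alpha_b+\gamma|\alpha_b|&\le\Delta-B(z)+3\gamma\big(Z+B(z)\big)+C\omega\\
&\le(1+3\gamma)\Delta+6\gamma e+C\omega\\
&\le(1+3\gamma)\big(S_I(z)-\mathrm{Loss}_b\big)+C\omega .
\end{aligned}
$$
The last line uses (5) and $6\gamma\le1/64$.

Sum over the blocks and apply Lemma 3. The regret against $z$ is at most $1+Cd^2L^2\omega$. Every point of $\mathcal K$ is within $1/T$ of $\mathcal K'$, so allowing comparators in $\mathcal K$ adds at most $1$. Finally,
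$$
\omega\le C\big(d^2L^4\lambda+d^4L^{7/2}\big).
$$
This proves the first inequality, and the second follows from (2). □

**Remark 1** A round requires one positive definite quadratic minimization over $\mathcal K'$ and $O(d^2)$ arithmetic operations. On the event of Theorem 2, the entire run additionally needs $O(d^3L^3)$ eigendecompositions and $O(d^2L^2)$ quadratic minimizations over $\mathcal C$.

**Remark 2** If gradients are available, the learner can play only $x^{(1)}$ and take $U=\langle\nabla f(x^{(1)}),A^{-1/2}u\rangle$. The same proof applies, so Theorem 2 also holds for ordinary online convex optimization.

### 4.3 Consequences

To find the rate of Algorithm 3 on a class, it suffices to solve a statistical problem with two known hypotheses. We give two examples.

**Corollary 1** Suppose all losses belong to a class $\mathcal F$, which is unknown to the learner. With probability at least $1-\delta$, the following hold.

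(a) Suppose $\mathcal F$ is $\mu$-mixable: for all $x_0,x_1\in\mathcal K$ and $s\in[0,1]$, some $x\in\mathcal K$ satisfies $e^{-\mu f(x)}\ge se^{-\mu f(x_0)}+(1-s)e^{-\mu f(x_1)}$ for every $f\in\mathcal F$. Then
$$
R_T\le CL^6\big(d^4/\mu+d^6\big).
$$

(b) Suppose there are $\mu>0$ and $k\ge2$ such that every mixture $f_P$ has a minimizer $x_P$ with $e_P(x)\ge\mu\|x-x_P\|^k$ on $\mathcal K$. Then
$$
R_T\le CL^6\Big(d^4\mu^{-1/(k-1)}\,T^{(k-2)/(2k-2)}+d^6\Big).
$$

*Proof.* Fix $P_0,P_1$, with minimizers $x_0,x_1$. For (a), the aggregating algorithm (Vovk 1998) has regret at most $(\log2)/\mu$ against these two points. Averaging its plays gives $T\varepsilon_T\le(\log2)/\mu$.

For (b), let $s$ be the total variation distance between $P_0$ and $P_1$. Then
$$
2\mu\|x_0-x_1\|^k\le e_{P_0}(x_1)+e_{P_1}(x_0)=\int\big(f(x_1)-f(x_0)\big)\,d(P_0-P_1)\le2s\|x_0-x_1\|.
$$
Choosing the wrong minimizer thus costs at most $2s(s/\mu)^{1/(k-1)}$. By Hoeffding's inequality, some test errs with probability at most $e^{-Ts^2/2}$. Maximizing the product over $s$ gives $\varepsilon_T\le2\mu^{-1/(k-1)}T^{-k/(2k-2)}$. In both cases, apply Theorem 2. □

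Part (a) includes exp-concave losses, and it does not require the learner to compute the point $x$ in the definition of mixability. Part (b) includes strongly and uniformly convex losses. It also includes linear losses on a ball whose gradients lie in a convex set bounded away from zero, a setting studied with full information by Huang et al. (2017).

**Corollary 2** Let $f(x)=\mathbb EF(x,\xi)$ with $F(\cdot,\xi)\in\mathcal F$ almost surely. Run Algorithm 3 with $\delta=1/T$ on independent seeds $\xi_1,\dots,\xi_T$, using the same seed for both evaluations in a round. The average $\bar x$ of all evaluation points satisfies
$$
\mathbb Ef(\bar x)-\min_{\mathcal K}f\le CL^6\big(d^4\varepsilon_T(\mathcal F)+d^6/T\big).
$$

*Proof.* The points of round $t$ are independent of $\xi_t$, so by convexity the left side is at most $\mathbb ER_T/T$. Apply Theorem 2, and use $R_T\le T$ on the exceptional event. □

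By definition, no method that sees $T$ entire sample functions has worst-case error below $\varepsilon_T(\mathcal F)$.

## 5 CONCLUSION

For Lipschitz convex problems, lacking both gradients and knowledge of the problem class costs only factors polynomial in $d$ and $\log T$. One efficient algorithm achieves this with two evaluations per round. We do not claim that the exponents of $d$ are optimal. Determining the best ones, and removing the Lipschitz assumption from the universal guarantee, are questions we leave unanswered.

## A PROOFS

We begin with two standard tools. Inequalities of the first type appear in Fan et al. (2015).

**Lemma 4** Let $\psi_1,\psi_2,\dots$ be adapted, with $|\psi_s|\le b_s$ for predictable $b_s$. Fix $\theta>0$ and $0<m_0\le m_1$. With probability at least $1-2(2+\log_2(m_1/m_0))e^{-\theta}$,
$$
\Big|\sum_{s\le t}(\psi_s-\mathbb E_s\psi_s)\Big|\le3m\sqrt\theta
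$$
for all $t$ and all $m\in[m_0,m_1]$ such that $\sum_{s\le t}\psi_s^2\le m^2$ and $2\sqrt\theta\max_{s\le t}b_s\le m$.

*Proof.* Take $\beta=\pm\sqrt\theta/(2^jm_0)$ with $0\le j\le\lceil\log_2(m_1/m_0)\rceil$. For this $\beta$, replace $\psi_s$ by zero whenever $|\beta|b_s>1/2$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process
$$
\exp\sum_{s\le t}\big(\beta\psi_s-\beta^2\psi_s^2-\beta\mathbb E_s\psi_s\big)
$$
is a supermartingale. By Ville's inequality it ever exceeds $e^\theta$ with probability at most $e^{-\theta}$. Take a union bound over $\beta$. Given $t$ and $m$ as in the statement, choose $j$ with $m\le2^jm_0\le2m$. No term up to time $t$ was replaced, and the deviation is at most $|\beta|m^2+\theta/|\beta|\le3m\sqrt\theta$. □

In every application, $m_1/m_0\le2T$. Sums that begin at a stopping time are handled by conditioning on the past at that time.

**Lemma 5** Let $\mathcal D$ be a closed convex set containing $0$. For $M\succ0$ define
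$$
W_M(w)=\max_{p\in\mathcal D}\Big\{-\langle w,p\rangle-\tfrac12\|p\|_M^2\Big\},
$$
and let $p$ be the maximizer. Then $W_M(w)\ge\frac12\|p\|_M^2$, and for all $q$ and $M'\succeq M$,
$$
W_{M'}(w+q)\le W_M(w)-\langle q,p\rangle+\tfrac12\|q\|_{M^{-1}}^2 .
$$

*Proof.* By strong concavity, every $p'\in\mathcal D$ satisfies
$$
-\langle w,p'\rangle-\tfrac12\|p'\|_M^2\le W_M(w)-\tfrac12\|p'-p\|_M^2.
$$
Taking $p'=0$ gives the first claim. For the second, add the inequality $-\langle q,p'\rangle\le-\langle q,p\rangle+\frac12\|q\|_{M^{-1}}^2+\frac12\|p'-p\|_M^2$ and use $M'\succeq M$. □

**Proof of Lemma 1.** Write $\varepsilon=\varepsilon_n(\mathcal F)$. Let $P$ be the empirical distribution of the losses in $I$, and let $x^*$ minimize $f_P$. Fix $x\in\mathcal K$. Under $P$, the variable $Y=f(x)-f(x^*)\in[-1,1]$ has mean $\mu=e_P(x)\ge0$. Denote its variance by $\sigma^2$. We claim that
$$
\sigma^2\le(8+512n\varepsilon)(\mu+8\varepsilon). \tag{6}
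$$

We may assume $\sigma>0$. For $|s|\le1/4$, let $P_s$ have density $1-s(Y-\mu)\in[1/2,3/2]$ with respect to $P$. Put $\phi(s)=\min_{\mathcal K}f_{P_s}$.

Suppose $0<\tau\le1/(4\sigma\sqrt n)$ and $s\pm\tau\in[-1/4,1/4]$. Then
$$
\mathrm{KL}(P_{s+\tau}\|P_{s-\tau})\le\chi^2(P_{s+\tau}\|P_{s-\tau})\le8\tau^2\sigma^2\le\frac1{2n}.
$$
By Pinsker's inequality, the $n$-fold products are at total variation distance at most $1/2$. Since $f_{P_s}$ is affine in $s$, every $y\in\mathcal K$ satisfies
$$
e_{P_{s+\tau}}(y)+e_{P_{s-\tau}}(y)\ge2\phi(s)-\phi(s+\tau)-\phi(s-\tau).
$$
Both terms on the left are nonnegative. Substitute any estimator for $y$ and integrate against the minimum of the two product measures, whose mass is at least $1/2$. The definition of $\varepsilon$ gives
$$
2\phi(s)-\phi(s+\tau)-\phi(s-\tau)\le4\varepsilon. \tag{7}
$$

Now set $\beta=1/(4+256n\varepsilon)$, $m=\lceil4\beta\sigma\sqrt n\rceil$ and $\tau=\beta/m$. Sum (7) at $s=j\tau$, for $|j|<m$, with weights $m-|j|$. The sum telescopes to
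$$
2\phi(0)-\phi(\beta)-\phi(-\beta)\le4\varepsilon m^2\le8\varepsilon+128n\varepsilon\beta^2\sigma^2\le8\varepsilon+\tfrac12\beta\sigma^2 .
$$
On the other hand, $\phi(\beta)\le f_{P_\beta}(x)$, $\phi(-\beta)\le f_{P_{-\beta}}(x^*)$, and $2\phi(0)=f_{P_\beta}(x^*)+f_{P_{-\beta}}(x^*)$. The left side is therefore at least $-\mathbb E_{P_\beta}Y=\beta\sigma^2-\mu$. This proves (6).

Since $\mu^2\le\mu$, we get $\mathbb E_PY^2\le(9+512n\varepsilon)(e_P(x)+8\varepsilon)$. Apply this to both $x$ and $z$, use $(Y-Y')^2\le2Y^2+2Y'^2$, and multiply by $|I|$. The left side of (3) is then at most $\lambda(e_I(x)+e_I(z)+16n\varepsilon)$, and $16n\varepsilon\le\lambda$. □

**Proof of Theorem 1.** The matrices $A_t$ are nondecreasing by construction. In particular, $|U|\le\|A^{-1/2}u\|\le a^{-1/2}$ always holds.

*Conditional means.* Fix a round, and put $\nu=A^{-1/2}u$ and $U^\circ=\chi\langle\nabla f(X),\nu\rangle$. Convexity gives
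$$
0\le U-U^\circ\le\chi\langle\nabla f(X+h\nu)-\nabla f(X),\nu\rangle .
$$
Given $u$, the laws of $X+h\nu$ and $X$ are at total variation distance at most $1-(1-h/r)^d\le dh/r$. Hence $\mathbb E_t|U-U^\circ|\le dh/r=1/(4dT)$.

For every vector $b$,
$$
\mathbb E[\langle b,u\rangle u]=\frac bd,\qquad \mathbb E[\langle b,u\rangle^2uu^\top]=\frac{2bb^\top+\|b\|^2I}{d(d+2)} .
$$
If $U$ were replaced by $U^\circ$, the output would thus have mean $g_t$, and the increment of $J$ would have mean $A^{-1/2}H_tA^{-1/2}$. For the actual output,
$$
\|\mathbb E_t\hat g_t-g_t\|_{A_t^{-1}}\le\frac1{2T}. \tag{8}
$$
Since $|U^2-(U^\circ)^2|\le2a^{-1/2}|U-U^\circ|$, the bias of the increment of $J$ has operator norm at most $d/(T\sqrt a)$.

*Accuracy of $J$.* Call the rounds between consecutive resets of $J$ a phase, and put $\Pi=2dL$. Within a phase, $\operatorname{tr}J=2d\sum U_s^2\le1+2d/a\le2$. Thus $\sum U_s^2\le1/d$.

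For a unit vector $b$, let $\psi_s$ be the increment of $b^\top Jb$. Then $|\psi_s|\le2d^2U_s^2\le2d^2/a$ and $\sum\psi_s^2\le4d^3/a$. Apply Lemma 4 with $m=2\sqrt{d^3/a}$ and $\theta=C_0dL$. Take a union bound over the at most $T$ phases and a $1/4$-net of the sphere of size at most $9^d$. With probability at least $1-\delta/(8T)$, at every time in every phase,
$$
\Big\|J-A^{-1/2}\Big(\sum H_s\Big)A^{-1/2}\Big\|\le C_0d^2\sqrt{L/a}+\frac d{\sqrt a}\le\frac1{2\Pi}. \tag{9}
$$
Here the sum runs over the phase so far, and the last inequality holds for large $c$. We work on this event.

*Parts (a) and (b).* By (9), $J\succeq-I/(2\Pi)$, so $J_+\preceq J+I/(2\Pi)$. Every update therefore satisfies
$$
A_{\rm new}\preceq(1+1/\Pi)A+\sum H_s,\qquad \det A_{\rm new}\ge(1+\operatorname{tr}J_+)\det A\ge2\det A .
$$
After $k\le\Pi$ updates,
$$
A_t\preceq3\Big(aI+\sum_{s<t}H_s\Big)\preceq6TaI .
$$
Comparing determinants gives $k\le d\log_2(6T)\le\Pi-1$. By induction this bound holds throughout, so there are at most $\Pi$ phases. The last display proves (a).

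One phase contributes $4d^2\sum U_s^2\le4d$ to the first sum in (b). By (9) and $g_sg_s^\top\preceq H_s$, it contributes at most $2+d/(2\Pi)\le3$ to the second. Since $4d\Pi=Q$, part (b) follows.

*Part (c).* The bounds $\operatorname{tr}J\le2$ and $J\succeq-I/(2\Pi)$ imply $J\preceq3I$. Within a phase,
$$
d(d+2)\sum U_s^2u_su_s^\top=J+d\Big(\sum U_s^2\Big)I\preceq4I,
$$
and hence $\sum\langle\hat g_s,v\rangle^2\le16\|v\|_A^2$. Over all phases up to time $t$, this sum is at most $64\Pi N_t(v)^2$. We also have the predictable bound $|\langle\hat g_s,v\rangle|\le2da^{-1/2}\|v\|_{A_s}$, which is at most $4dN_t(v)/\sqrt a$.

Apply Lemma 4 with $m=8\sqrt\Pi\,N_t(v)$ and $\theta=C_0dL$, noting that $a\le N_t(v)^2\le a+T$. Do this for each $v$ in a $1/(dT^2)$-net of the unit ball, of size at most $e^{2dL}$. Including the bias (8), we obtain (c) on the net with $C_0dL$ in place of $\Lambda$. The additional failure probability is at most $\delta/(8T)$.

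Finally, $\|\sum(\hat g_s-g_s)\|\le6dT^{3/2}$, the function $N_t$ is $\sqrt T$-Lipschitz, and $N_t\ge1$. The bound therefore extends to the whole ball with a larger $C_0$. This proves (c) for large $c$. □

**Proof of Lemma 2.** Identity (4) also holds before expectations are taken. The two remainders in it lie in $[0,2]$, so the square of their difference is at most twice their sum. Therefore
$$
(z-x)^\top H_t(z-x)\le2\big(f_t(z)-f_t(x)\big)^2+4B_t(x)+4B_t(z).
$$
Let $Z=e_I(x)+e_I(z)+B(x)+B(z)$. Summing and using (3) gives $N(z-x)^2\le a+2\lambda^2+4\lambda Z$. Consequently,
$$
\kappa N(z-x)\le\kappa\sqrt a+2\kappa\lambda+2\kappa\sqrt{\lambda Z}\le\kappa\sqrt a+2\kappa\lambda+\frac{\kappa^2\lambda}\gamma+\gamma Z\le\gamma Z+\frac{3\omega}\gamma .\qquad\square
$$

**Proof of Proposition 1.** We work on the event of Theorem 1. Below we make at most $T+1$ further applications of Lemma 4, each with $\theta=C_0L$. Their total failure probability is at most $\delta/(4T)$. Notice that $\sqrt{Q\theta}\le C_0\Lambda/c$.

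*One stage.* Call a maximal run of rounds with the same $\eta$ a stage. Apply Lemma 5 repeatedly, with $\mathcal D=\mathcal K'-x$. After any number of rounds of a stage,
$$
0\le W_{A/\eta}(\hat G)\le\hat\ell+\eta Q/2, \tag{10}
$$
where $A$ may be the matrix of the latest round or of the next one. Before each round, $\hat\ell<\eta\Lambda^2$. The first claim of Lemma 5 then gives
$$
\|v_t\|_{A_t}\le2\eta\Lambda. \tag{11}
$$
One round changes $\hat\ell$ by at most $2\eta\Lambda\sqrt Q$. Hence, throughout the stage,
$$
-\eta Q/2\le\hat\ell\le2\eta\Lambda^2. \tag{12}
$$

Apply Lemma 4 to $\psi_t=\langle\hat g_t,v_t\rangle/\eta$, with $m=2\Lambda\sqrt Q$ and $b_t=2da^{-1/2}\|v_t\|_{A_t}/\eta$. Its conditions follow from (11) and Theorem 1(b). Including the bias (8), the partial sums within the stage satisfy
$$
\Big|\hat\ell+\sum\langle g_t,v_t\rangle\Big|\le\eta\big(6\Lambda\sqrt{Q\theta}+\Lambda\big)\le\eta\Lambda^2/16. \tag{13}
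$$

*All stages.* Fix the initial segment $I$. Let $\ell=-\sum_{t\in I}\langle g_t,v_t\rangle$, and let $\eta_*$ be the step size in the last round of $I$. By (12) and (13), each earlier stage contributes at least $\frac{15}{16}\eta\Lambda^2$ to $\ell$, and the last stage contributes at least $-\eta_*\Lambda^2/8$. The earlier step sizes sum to $\eta_*-1$, so
$$
\tfrac34\eta_*\Lambda^2\le\ell+\Lambda^2. \tag{14}
$$
Since $\ell\le T$, there are at most $2L$ stages.

Let $v\in\mathcal K'-x$, and let $N(v)$ be its value at the end of $I$. In a given stage, evaluate the maximum in (10) at $sv$, where $s=\min\{1,\eta\Lambda/(2N(v))\}$. By (12) and Theorem 1(a), $-s\langle\hat G,v\rangle\le3\eta\Lambda^2$. Therefore
$$
-\langle\hat G,v\rangle\le3\eta\Lambda^2+6\Lambda N(v).
$$
Sum over the stages, and use (14), Theorem 1(c) and $N(v)\ge\sqrt a\ge\Lambda$. This gives
$$
-\sum_{t\in I}\langle g_t,v\rangle\le8(\ell+\Lambda^2)+13\Lambda LN(v)\le8\ell+\kappa N(v). \tag{15}
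$$

*From linearized gain to actual gain.* Let $Y_t=f_t(x)-f_t(y_t)$ and $\Gamma=\sum_{t\in I}Y_t$. By (4),
$$
Y_t=-\langle g_t,v_t\rangle+B_t(x)-B_t(y_t),\qquad\text{so}\qquad\Gamma\ge\ell+B(x)-1. \tag{16}
$$
Choose $z\in\mathcal K'$ with $e_I(z)\le1$, and take $v=z-x$ in (15). By (4) and (16),
$$
8\Gamma\ge S_I(x)-S_I(z)+B(z)+7B(x)-\kappa N(z-x)-8 .
$$
Lemma 2 with $\gamma=1/2$ now gives
$$
\Gamma\ge e_I(x)/16-C\omega. \tag{17}
$$

*The random bits.* By (11), (16) and Theorem 1(b),
$$
\sum_{t\in I}Y_t^2\le12Q\eta_*^2\Lambda^2+6B(x)+3 .
$$
Apply Lemma 4 to $\psi_t=\chi_tY_t$, with $b_t=1$ and $m=2\sqrt\theta+(\sum Y_t^2)^{1/2}$. For large $c$,
$$
\Big|\sum_{t\in I}\chi_tY_t-\frac\Gamma2\Big|\le\frac3{16}\eta_*\Lambda^2+\frac{B(x)}4+C_0L\le\frac\Gamma4+C\Lambda^2,
$$
where the last step uses (14) and (16). Thus $\sum_{t\in I}\chi_tY_t\ge\Gamma/4-C\Lambda^2$. Since $\Lambda^2\le\omega$, inequality (17) completes the proof. None of the events used here depends on $\lambda$. □

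**Proof of Lemma 3.** A completed block has $\|q\|_{M^{-1}}=1/\Lambda$. Its update $M'=M+\Lambda qq^\top$ therefore multiplies the determinant by $1+1/\Lambda$. Also $\Lambda|\langle q,v\rangle|\le\|v\|_M$ for all $v\in\mathbb R^{d+1}$, so
$$
\|v\|_{M'}^2\le\|v\|_M^2+|\langle q,v\rangle|\,\|v\|_M\le\Big(\|v\|_M+\tfrac12|\langle q,v\rangle|\Big)^2 .
$$
By induction, the current matrix satisfies
$$
\|v\|_M\le\|v\|+\frac12\sum_b|\langle q_b,v\rangle|. \tag{18}
$$
The hypothesis gives $\sum_b\|q_b\|\le8dT^{3/2}$. Thus $M\preceq25d^2T^3I$ and $\log\det M\le6dL$. Since $\log(1+1/\Lambda)\ge1/(2\Lambda)$, the number $k$ of blocks is at most $12dL\Lambda+1\le13dL\Lambda$.

Now apply Lemma 5 with $\mathcal D=\mathcal C$. In each block, $q_b$ is orthogonal to $(x,1)$ and hence to $p$. Each block, including an unfinished one, therefore increases the potential by at most $1/(2\Lambda^2)$. It follows that
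$$
W_M\Big(\sum_bq_b\Big)\le\frac k{2\Lambda^2}.
$$
Evaluate the maximum along the ray $\{s(z,1):s\ge0\}$, optimize over $s$, and use (18):
$$
-\sum_b\alpha_b\le\frac{\sqrt k}\Lambda\,\|(z,1)\|_M\le\sqrt{\frac{13}c}\,\Big(\sqrt2+\frac12\sum_b|\alpha_b|\Big).
$$
For large $c$ we have $\sqrt{13/c}\le1/256$, which proves the lemma. □

## REFERENCES

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári. 2011. "Improved Algorithms for Linear Stochastic Bandits". In *Advances in Neural Information Processing Systems*, Volume 24.

Abernethy, J., A. Agarwal, P. L. Bartlett, and A. Rakhlin. 2009. "A Stochastic View of Optimal Regret through Minimax Duality". In *Conference on Learning Theory*.

Abernethy, J., P. L. Bartlett, and E. Hazan. 2011. "Blackwell Approachability and No-Regret Learning Are Equivalent". In *Conference on Learning Theory*.

Agarwal, A., O. Dekel, and L. Xiao. 2010. "Optimal Algorithms for Online Convex Optimization with Multi-Point Bandit Feedback". In *Conference on Learning Theory*, 28–40.

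Cesa-Bianchi, N., A. Conconi, and C. Gentile. 2005. "A Second-Order Perceptron Algorithm". *SIAM Journal on Computing* 34(3):640–668.

Chen, G. 2020. "Unbiased Gradient Simulation for Zeroth-Order Optimization". In *Proceedings of the 2020 Winter Simulation Conference*.

Cutkosky, A., and F. Orabona. 2018. "Black-Box Reductions for Parameter-Free Online Learning in Banach Spaces". In *Conference on Learning Theory*.

Donoho, D. L., and R. C. Liu. 1991. "Geometrizing Rates of Convergence, II". *The Annals of Statistics* 19(2):633–667.

Duchi, J. C., M. I. Jordan, M. J. Wainwright, and A. Wibisono. 2015. "Optimal Rates for Zero-Order Convex Optimization: The Power of Two Function Evaluations". *IEEE Transactions on Information Theory* 61(5):2788–2806.

Even-Dar, E., M. Kearns, Y. Mansour, and J. Wortman. 2008. "Regret to the Best vs. Regret to the Average". *Machine Learning* 72:21–37.

Fan, X., I. Grama, and Q. Liu. 2015. "Exponential Inequalities for Martingales with Applications". *Electronic Journal of Probability* 20.

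Flaxman, A. D., A. T. Kalai, and H. B. McMahan. 2005. "Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient". In *ACM-SIAM Symposium on Discrete Algorithms*.

Hazan, E., A. Agarwal, and S. Kale. 2007. "Logarithmic Regret Algorithms for Online Convex Optimization". *Machine Learning* 69:169–192.

Huang, R., T. Lattimore, A. György, and C. Szepesvári. 2017. "Following the Leader and Fast Rates in Online Linear Prediction: Curved Constraint Sets and Other Regularities". *Journal of Machine Learning Research* 18.

Koolen, W. M., P. Grünwald, and T. van Erven. 2016. "Combining Adversarial Guarantees and Stochastic Fast Rates in Online Learning". In *Advances in Neural Information Processing Systems*, Volume 29.

Lattimore, T., and A. György. 2023. "A Second-Order Method for Stochastic Bandit Convex Optimisation". In *Conference on Learning Theory*.

Ma, S., and H. Huang. 2025. "On the Optimal Construction of Unbiased Gradient Estimators for Zeroth-Order Optimization". arXiv:2510.19953.

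Rakhlin, A., O. Shamir, and K. Sridharan. 2012. "Relax and Randomize: From Value to Algorithms". In *Advances in Neural Information Processing Systems*, Volume 25.

Saad, E. M., and G. Blanchard. 2023. "Constant Regret for Sequence Prediction with Limited Advice". In *Algorithmic Learning Theory*. arXiv:2210.02256.

Sani, A., G. Neu, and A. Lazaric. 2014. "Exploiting Easy Data in Online Optimization". In *Advances in Neural Information Processing Systems*, Volume 27.

Shamir, O. 2013. "On the Complexity of Bandit and Derivative-Free Stochastic Convex Optimization". In *Conference on Learning Theory*.

Shamir, O. 2017. "An Optimal Algorithm for Bandit and Zero-Order Convex Optimization with Two-Point Feedback". *Journal of Machine Learning Research* 18.

Suggala, A., Y. J. Sun, P. Netrapalli, and E. Hazan. 2024. "Second Order Methods for Bandit Optimization and Control". In *Conference on Learning Theory*. arXiv:2402.08929.

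van Erven, T., P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. 2015. "Fast Rates in Statistical and Online Learning". *Journal of Machine Learning Research* 16:1793–1861.

van Erven, T., and W. M. Koolen. 2016. "MetaGrad: Multiple Learning Rates in Online Learning". In *Advances in Neural Information Processing Systems*, Volume 29, 3666–3674.

Vovk, V. 1998. "A Game of Prediction with Expert Advice". *Journal of Computer and System Sciences* 56(2):153–173.

Yu, H., Y.-H. Yan, and P. Zhao. 2026. "Improved Dimension Dependence for Bandit Convex Optimization with Gradient Variations". arXiv:2602.04761.
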